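\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\px}{\partial_x}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title[Time--delayed KdV--type systems: A short proof]{A short proof of exponential stability for generalized dispersive systems with time--delay on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider on the real line the equation
\[
u_t+(-1)^{j+1}\px^{2j+1}u+(-1)^m\px^{2m}u+u^pu_x+\lambda_0(x)u+\lambda(x)u(x,t-\tau)=0
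\]
with integers $1\le m\le j$ and $1\le p<2j$ and bounded coefficients. We give a short proof of global well-posedness in $L^2(\R)$, and of exponential stability when the damping dominates the delayed feedback up to an error that is small in some $L^q(\R)$. For $m=j$ this is the theorem of Capistrano--Filho, Gallego and Komornik, with a better constant. For $m<j$ we show that their statement needs a correction, and we prove the corrected form. The proof rests on one linear estimate with source in $L^2(0,T;H^{-m}(\R))$. Without delay, and under the same condition on the damping, this estimate also gives exponential decay in $H^{2j+1}(\R)$ from data in $L^2(\R)$.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Model description}
The Korteweg--de Vries (KdV) and Kawahara equations describe long water waves of small amplitude, with dispersion of order three and five respectively. Allowing dispersion of any odd order, and adding viscosity, a damping and a delayed feedback, leads to the problem
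\begin{equation}\label{main}
\begin{cases}
u_t+Lu+\lambda_0(x)u+\lambda(x)u(x,t-\tau)+\px f(u)=0&\text{in }\R\times(0,\infty),\\
u=u_0&\text{in }\R\times[-\tau,0],
\end{cases}
\end{equation}
where
\[
L=(-1)^{j+1}\px^{2j+1}+(-1)^m\px^{2m},\qquad f(u)=\frac{u^{p+1}}{p+1}.
\]
The unknown and the coefficients are real. We assume throughout that
\begin{equation}\label{standing}
j,m,p\in\mathbb N,\qquad 1\le m\le j,\qquad 1\le p<2j,\qquad \tau>0,\qquad \lambda_0,\lambda\in L^\infty(\R).
\end{equation}
For nonintegral $p$ see Subsection \ref{realp}. When $\lambda=0$ the delay plays no role, and $u_0$ is a function of $x$ alone.

\subsection{Review of earlier results}
The case $j=m=p=1$ is the KdV--Burgers equation. Without feedback, Amick, Bona and Schonbek \cite{ABS} obtained algebraic decay rates. Cavalcanti \textit{et al.} \cite{CCKR} proved exponential decay for a damping that may change sign, and Gallego and Pazoto \cite{GP} treated more general nonlinearities. Komornik and Pignotti \cite{KP} added the delayed term. As in the work of Nicaise and Pignotti \cite{NP} on the wave equation, they controlled it by an energy with memory.

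Problem \eqref{main} was studied by Capistrano--Filho, Gallego and Komornik \cite{CGK}. Their main result is global existence and exponential stability with delay and indefinite damping \cite[Theorem 1.5]{CGK}, which includes the case of positive damping \cite[Theorem 1.4]{CGK}. For $\lambda=0$ they also obtain well-posedness and decay in $H^s(\R)$, $0\le s\le 2j+1$ \cite[Theorems 1.1 and 1.7]{CGK}.\footnote{We follow the version of \cite{CGK} in which Theorem 1.1 assumes $\lambda=0$ when $s>0$.} These results are stated for $m\le j$, and the proofs are written for $m=j$. Our aim is a simpler proof of the main result, by a method that gives the other theorems as well.

\subsection{Main results}
We put $N=2j+1$ and $A=L+\lambda_0$. We write $\norm{\cdot}_q$ for the norm of $L^q(\R)$, and $C_TX$ and $L^r_TX$ for $C([0,T];X)$ and $L^r(0,T;X)$. The spaces
\[
\B_{s,T}=C_TH^s\cap L^2_TH^{s+m},\qquad \Y_T=\B_{0,T}\cap L^{4j}_TL^\infty
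\]
carry the sum of the norms. The identity $v(x)^2=\int_{-\infty}^xvv_x-\int_x^\infty vv_x$ and H\"older's inequality in the Fourier variable give
\begin{equation}\label{agmon}
\norm{v}_\infty^2\le\norm{v}_2\norm{v_x}_2,\qquad
\norm{v_x}_2\le\norm{v}_2^{1-1/k}\norm{\px^kv}_2^{1/k}\quad(k\ge1).
\end{equation}
Thus $\norm{v}_\infty^{4j}\le\norm{v}_2^{4j-2}\norm{\px^jv}_2^2$. In particular, if $m=j$, then $\Y_T=\B_{0,T}$, with norms equivalent uniformly in $T$, and this is the space used in \cite{CGK}.

A \emph{solution} on $[0,T]$ is a function $u\in C([-\tau,T];L^2)$ that belongs to $\Y_T$ and satisfies \eqref{main} in the sense of distributions. For $u\in\Y_T$ we have $u^p\in L^2_TL^\infty$, hence $u^pu_x\in L^1_TL^2$. For sources in $L^1_TL^2$, weak solutions are the same as solutions of Duhamel's formula \cite{Ball}. So for $m=j$ our solutions are exactly the mild solutions of \cite{CGK}.

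The letter $K$ denotes continuous nondecreasing functions. They may depend on the equation and on $s$ and $T$, but not on the data.

\begin{Theorem}\label{wp}
Assume \eqref{standing}.
\begin{enumerate}
\item[(i)] Every $u_0\in C([-\tau,0];L^2)$ gives rise to a unique global solution of \eqref{main}. If $R=\norm{u_0}_{C([-\tau,0];L^2)}$ and $T>0$, then $\norm{u}_{\Y_T}\le K(R)R$.
\item[(ii)] Let $\lambda=0$, and let $\lambda_0\in\R+H^m$ be the sum of a constant and a function in $H^m$. If $0\le s\le 2j+1$, $u_0\in H^s$ and $T>0$, then $u\in\B_{s,T}$ and
\[
\norm{u}_{\B_{s,T}}\le K(\norm{u_0}_2)\norm{u_0}_{H^s}.
\]
\end{enumerate}
\end{Theorem}

Stability is measured by the functional of \cite{KP},
\[
\E(t)=\frac12\norm{u(t)}_2^2+D(t),\qquad
D(t)=\frac12\int_{t-\tau}^t\int_\R e^{-(t-r)}|\lambda(x)|u^2(x,r)\,dx\,dr.
\]
For $1\le q<\infty$ we set
\[
\kappa=\Big(1-\frac1{2qm}\Big)\Big(\frac1{2qm}\Big)^{\frac1{2qm-1}}.
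\]
The main theorem is the following.

\begin{Theorem}\label{stab}
Assume \eqref{standing}. Let $0\le\gamma<\gamma_0$, $1\le q<\infty$ and $\beta_0,\beta\in L^q(\R)$ satisfy
\begin{equation}\label{coef}
\lambda_0\ge\gamma_0-\beta_0,\qquad \frac{e^\tau+1}2|\lambda|\le\gamma+\beta\qquad\text{a.e. in }\R
\end{equation}
and
\begin{equation}\label{alpha}
\alpha:=\gamma_0-\gamma-\kappa\norm{\beta_0+\beta}_q^{\frac{2qm}{2qm-1}}>0.
\end{equation}
Then, for every $u_0\in C([-\tau,0];L^2)$, the unique global solution of \eqref{main} satisfies
\begin{equation}\label{decay}
\E(t)\le\E(0)e^{-\nu t}\le C(u_0,\tau)e^{-\nu t}\qquad(t\ge0),
\end{equation}
where $\nu=\min\{2\alpha,1\}$ and $C(u_0,\tau)=\frac12\norm{u_0(0)}_2^2+\norm{\lambda}_\infty\int_{-\tau}^0e^r\norm{u_0(r)}_2^2\,dr$.
\end{Theorem}

Without delay, the decay holds in a stronger norm.

\begin{Theorem}\label{stabHs}
Assume \eqref{standing} and $\lambda=0$, and let \eqref{coef} and \eqref{alpha} hold with $\gamma=0$ and $\beta=0$. Then, for every $u_0\in L^2$ and $0\le s\le 2j+1$,
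\[
\norm{u(t)}_{H^s}\le K(\norm{u_0}_2)\,(1+t^{-2j-1})\,e^{-\alpha t}\norm{u_0}_2\qquad(t>0).
\]
\end{Theorem}

\begin{Remark}\label{compare}
Let $m=j$. The hypotheses of \cite[Theorems 1.4 and 1.5]{CGK} include \eqref{coef} and \eqref{alpha}, with $\kappa$ replaced by
\[
c_q=\Big(1-\frac1{2qj}\Big)\Big(\frac{2^{2j-1}C^{2j}}{qj}\Big)^{\frac1{2qj-1}},
\]
where $C\ge1$ is a Gagliardo--Nirenberg constant. Their rates are obtained from $\nu$ on replacing $\kappa$ by $c_q$ and by $(1-\frac1{2qj})(\frac2q)^{1/(2qj-1)}$, respectively. Both numbers exceed $\kappa$, so Theorem \ref{stab} contains both results. Theorems \ref{wp} and \ref{stabHs} contain \cite[Theorems 1.1 and 1.7]{CGK}.

For $m<j$, the statements of \cite{CGK} have $j$ in place of $m$ in the definition of $\B_{s,T}$ and in \eqref{alpha}. We show in Subsection \ref{counter} that existence and \eqref{decay} then fail.
\end{Remark}

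\subsection{Comments and structure of the article}
\begin{itemize}
\item[1.] In \cite{GP,KP,CGK} the term $u^pu_x$ is estimated in $L^1_TL^2$. We leave the derivative outside and estimate $\px f(u)$ in $L^2_TH^{-m}$, as in the variational theory of parabolic equations \cite{LM}. The product estimates of \cite[Subsection 2.3]{CGK} then reduce to one use of H\"older's inequality. The linear theory reduces to a scalar differential equation, and no linear problem with delay has to be studied.
\item[2.] The Lyapunov computation is due to Komornik and Pignotti \cite{KP}, and the treatment of indefinite damping goes back to \cite{CCKR}. We do the computation once, directly for $L^2$ solutions, and it gives both global existence and decay. The better constant comes only from the sharp form of \eqref{agmon}.
\item[3.] The $H^s$ theory of \cite{CGK} uses a linearized problem, a regularity proof in four steps, the nonlinear interpolation theorem of Tartar and Bona--Scott \cite{Tartar,BS}, and a discrete iteration for the decay of $u_t$. Here regularity is read off from the Picard iterates, and decay in $H^s$ follows from decay in $L^2$ by a smoothing estimate. From \cite{GP,CGK} we keep the idea of recovering $2j+1$ space derivatives from $u_t$. Tame estimates, time weights and difference quotients are standard tools.
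\end{itemize}

Section \ref{sec2} proves Theorem \ref{wp}. Section \ref{sec3} proves Theorem \ref{stab}, using only Subsections \ref{sslin} and \ref{ssnonlin}. Section \ref{sec4} proves Theorem \ref{stabHs}. The counterexamples for $m<j$ are in Section \ref{sec5}.

\section{Well-posedness theory}\label{sec2}

\subsection{Linear system}\label{sslin}
Consider
\begin{equation}\label{lin}
v_t+Av=g,\qquad v(0)=v_0.
\end{equation}

\begin{Lemma}\label{linear}
There are $T_*\in(0,1]$ and $C_0$ with the following property. If $T\le T_*$, $v_0\in L^2$ and $g\in L^2_TH^{-m}$, then \eqref{lin} has a unique solution in $C_TL^2$, and
\begin{equation}\label{linest}
\norm{v}_{\Y_T}\le C_0\big(\norm{v_0}_2+\norm{g}_{L^2_TH^{-m}}\big).
\end{equation}
Moreover, $\norm{v}_2^2$ is absolutely continuous and
\begin{equation}\label{energy}
\frac12\frac d{dt}\norm{v}_2^2+\norm{\px^mv}_2^2+\int_\R\lambda_0v^2\,dx=\langle g,v\rangle.
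\end{equation}
\end{Lemma}

\begin{proof}
It suffices to treat $\lambda_0=0$ and $T\le1$. Indeed, $\norm{\lambda_0v}_{L^2_TH^{-m}}\le T^{1/2}\norm{\lambda_0}_\infty\norm{v}_{C_TL^2}$, so for small $T$ the term $\lambda_0v$ can be put in the source and handled by a Neumann series.

For $\lambda_0=0$, the problem is the scalar equation $\hat v_t+(\xi^{2m}-i\xi^N)\hat v=\hat g$ for almost every $\xi$. Its unique solution satisfies
\begin{equation}\label{ode}
\tfrac12\partial_t|\hat v|^2+\xi^{2m}|\hat v|^2=\operatorname{Re}\big(\hat g\,\overline{\hat v}\big).
\end{equation}
With $\omega=1+\xi^{2m}$ this gives $\partial_t|\hat v|^2+\omega|\hat v|^2\le2|\hat v|^2+\omega^{-1}|\hat g|^2$, whence
\[
\sup_{[0,T]}|\hat v|^2+\int_0^T\omega|\hat v|^2\,dt\le C\Big(|\hat v_0|^2+\int_0^T\omega^{-1}|\hat g|^2\,dt\Big).
\]
Integration in $\xi$ bounds $\norm{v}_{\B_{0,T}}$ as required, and continuity in time follows by dominated convergence. Integrating \eqref{ode} gives \eqref{energy}. \emph{If $m=j$, the proof is complete.}

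If $m<j$, we get the $L^{4j}_TL^\infty$ bound from the dispersion, by a variant of the usual duality proof of Strichartz estimates (see \cite{KT}). Van der Corput's lemma \cite[Chapter VIII, \S1.2]{Stein} states that
$|\int_I e^{i\phi}\psi|\le C_N\,t^{-1/N}(\norm{\psi}_\infty+\norm{\psi'}_1)$
for smooth $\phi,\psi$ on a bounded interval $I$, if $\phi$ is real and $|\phi^{(N)}|\ge t$. Hence the kernel $\frac1{2\pi}\int e^{i(x\xi+t\xi^N)}e^{-t\xi^{2m}}d\xi$ of $e^{-tL}$ is bounded by $Ct^{-1/N}$.

Given $h\in C_c^\infty(\R\times(0,T))$, let $z(t)=\int_t^Te^{-(r-t)L^*}h(r)\,dr$, so that $-z_t+L^*z=h$ and $z(T)=0$. The energy identity for $z$ and the kernel bound give
\[
\frac12\norm{z(t)}_2^2+\int_t^T\norm{\px^mz}_2^2=\int_t^T\langle h,z\rangle
\le C\int_0^T\!\!\int_0^T\frac{\norm{h(r)}_1\norm{h(r')}_1}{|r-r'|^{1/N}}\,dr\,dr'
\le C\norm{h}_{L^{(4j)'}_TL^1}^2 .
\]
The last step is Young's convolution inequality, since $|r|^{-1/N}\in L^{2j}(-1,1)$. Therefore
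\[
\Big|\int_0^T\langle v,h\rangle\Big|=\Big|\langle v_0,z(0)\rangle+\int_0^T\langle g,z\rangle\Big|
\le C\big(\norm{v_0}_2+\norm{g}_{L^2_TH^{-m}}\big)\norm{h}_{L^{(4j)'}_TL^1},
\]
and \eqref{linest} follows by duality.
\end{proof}

\subsection{Nonlinear system in $L^2(\R)$}\label{ssnonlin}
Let $\mu=\frac12-\frac p{4j}$, which is positive because $p<2j$. We have
\begin{equation}\label{holder}
|f(u)-f(v)|\le(|u|^p+|v|^p)|u-v|,\qquad
\norm{|u|^pw}_{L^2_TL^2}\le T^\mu\norm{u}_{\Y_T}^p\norm{w}_{C_TL^2},
\end{equation}
by the mean value theorem and by H\"older's inequality in time. Since $m\ge1$, it follows that
\begin{equation}\label{lip}
\norm{\px f(u)-\px f(v)}_{L^2_TH^{-m}}\le T^\mu\big(\norm{u}_{\Y_T}^p+\norm{v}_{\Y_T}^p\big)\norm{u-v}_{C_TL^2}.
\end{equation}
On a time interval of length at most $\tau$ the delayed term is known. So we first solve
\begin{equation}\label{forced}
u_t+Au+\px f(u)=g,\qquad u(0)=\varphi.
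\end{equation}

\begin{Proposition}\label{local}
For each $R>0$ there is $\delta(R)\in(0,T_*]$ such that, if $T\le\delta(R)$ and $a:=\norm{\varphi}_2+\norm{g}_{L^2_TH^{-m}}\le R$, then \eqref{forced} has a unique solution in $\Y_T$, and $\norm{u}_{\Y_T}\le2C_0a$.
\end{Proposition}

\begin{proof}
Let $\Gamma u$ solve \eqref{lin} with initial value $\varphi$ and source $g-\px f(u)$. Choose $\delta$ with $2C_0\delta^\mu(2C_0R)^p\le\frac12$. By \eqref{linest} and \eqref{lip}, $\Gamma$ is $\frac12$-Lipschitz on the closed ball of radius $2C_0a$ in $\Y_T$. As $\norm{\Gamma0}_{\Y_T}\le C_0a$, it maps this ball into itself and has a fixed point there. By the same two estimates, any two solutions in $\Y_T$ that agree at some time agree for a short time afterwards. This gives uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wp} (i)]
Let $u$ be a solution on some interval. For almost every $t$ we have $u(t)\in H^1$, so $\langle\px f(u),u\rangle=-\int f(u)u_x\,dx=0$. Write $u_\tau=u(\cdot,t-\tau)$. Then
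\[
D'+D=\frac12\int_\R|\lambda|(u^2-e^{-\tau}u_\tau^2)\,dx,\qquad
-\lambda uu_\tau\le\frac{|\lambda|}2(e^\tau u^2+e^{-\tau}u_\tau^2).
\]
Together with \eqref{energy} for $g=-\lambda u_\tau-\px f(u)$, this shows that $\E$ is absolutely continuous and
\begin{equation}\label{lyap}
\E'+D+\norm{\px^mu}_2^2\le\int_\R\Big(\frac{e^\tau+1}2|\lambda|-\lambda_0\Big)u^2\,dx.
\end{equation}
In particular $\E'\le C\E$. Given $T>0$, we therefore have $\norm{u(t)}_2\le C_TR$ for all $t\in[-\tau,T]$ at which $u$ is defined. Hence Proposition \ref{local}, with $g=-\lambda u_\tau$, applies on successive intervals of the fixed length $\min\{\tau,\delta((1+\norm{\lambda}_\infty)C_TR)\}$. Finitely many of them cover $[0,T]$. Adding the local bounds gives the estimate. Its constant is uniform on bounded sets of data, so it is majorized by a continuous nondecreasing function of $R$.
\end{proof}

\subsection{Well-posedness in $H^s(\R)$}\label{ssHs}

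\begin{Proposition}\label{persist}
Let $\lambda_0\in\R+H^m$ and $0<s\le N$. After $\delta(R)$ is decreased, depending on $s$, the solution in Proposition \ref{local} belongs to $\B_{s,T}$ whenever $b:=\norm{\varphi}_{H^s}+\norm{g}_{L^2_TH^{s-m}}$ is finite, and $\norm{u}_{\B_{s,T}}\le Cb$.
\end{Proposition}

\begin{proof}
We first show that the solution of \eqref{lin} satisfies, uniformly in $T\le T_*$,
\begin{equation}\label{linHs}
\norm{v}_{\B_{s,T}}\le C\big(\norm{v_0}_{H^s}+\norm{g}_{L^2_TH^{s-m}}\big).
\end{equation}
Let $\sigma\in\{-m,0,m\}$. Multiplication by $\lambda_0$ is bounded on $H^\sigma$, because $H^m$ is an algebra and $H^{-m}$ is its dual. For $k>0$, the Fourier multiplier $(k+L)^{-1}$ maps $H^\sigma$ onto $H^{\sigma+N}$ and has norm at most $1/k$ on $H^\sigma$. Thus, for large $k$,
\[
P:=k+A=\big(I+\lambda_0(k+L)^{-1}\big)(k+L)=(k+L)\big(I+(k+L)^{-1}\lambda_0\big)
\]
is an isomorphism $H^{\sigma+N}\to H^\sigma$, and it is injective on $L^2$.

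For $s=N$, let $z\in\B_{0,T}$ solve \eqref{lin} with data $Pv_0$ and $Pg$, and put $v=P^{-1}z\in\B_{N,T}$. Since $P$ commutes with $A$, it annihilates $v(t)-v_0+\int_0^t(Av-g)\in L^2$. So $v$ solves \eqref{lin}, and \eqref{linest} for $z$ gives \eqref{linHs}. For $0<s<N$, interpolate the linear maps $(v_0,g)\mapsto v(t)\in H^s$ and $(v_0,g)\mapsto v\in L^2_TH^{s+m}$ between $s=0$ and $s=N$. On the Fourier side this is interpolation of weighted $L^2$ spaces \cite[\S5.4]{BL}. Continuity in time follows by density.

Next, the standard product estimate $\norm{vw}_{H^s}\le C(\norm{v}_\infty\norm{w}_{H^s}+\norm{w}_\infty\norm{v}_{H^s})$ \cite[Lemma A.8]{Tao} gives $\norm{f(v)}_{H^s}\le C\norm{v}_\infty^p\norm{v}_{H^s}$ by induction on $p$. Let $v$ lie in the ball used in Proposition \ref{local} and in $L^\infty_TH^s$. By \eqref{linHs}, $\Gamma v\in\B_{s,T}$ and
\begin{equation}\label{tame}
\norm{\Gamma v}_{\B_{s,T}}\le Cb+CT^\mu(2C_0R)^p\norm{v}_{L^\infty_TH^s}\le Cb+\tfrac12\norm{v}_{L^\infty_TH^s}
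\end{equation}
if $\delta(R)$ is small enough. The iterates $\Gamma^n0$ are therefore bounded by $2Cb$ in $L^\infty_TH^s$, and so is their limit $u$, by Fatou's lemma. Now apply \eqref{tame} to $u=\Gamma u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wp} (ii)]
The time step in Proposition \ref{persist} depends on the data only through their $L^2$ norm, which is bounded on $[0,T]$ by part (i). Apply the proposition with $g=0$ on successive intervals. Their number is bounded in terms of $\norm{u_0}_2$, $s$ and $T$.
\end{proof}

\section{Exponential stabilization: the system with delay}\label{sec3}

\begin{proof}[Proof of Theorem \ref{stab}]
Put $\theta=\frac1{2qm}$, $B=\norm{\beta_0+\beta}_q$, $X=\norm{\px^mu}_2^2$ and $Z=\norm{u}_2^2$, so that $\kappa=(1-\theta)\theta^{\theta/(1-\theta)}$. H\"older's inequality, \eqref{agmon} with $k=m$, and the weighted arithmetic--geometric mean inequality give
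\begin{align*}
\int_\R(\beta_0+\beta)u^2\,dx&\le B\norm{u}_\infty^{2/q}Z^{1-1/q}\le BX^\theta Z^{1-\theta}\\
&=\Big(\frac X\theta\Big)^\theta\Big(\theta^{\frac\theta{1-\theta}}B^{\frac1{1-\theta}}Z\Big)^{1-\theta}
\le X+\kappa B^{\frac1{1-\theta}}Z .
\end{align*}
By \eqref{coef}, the right-hand side of \eqref{lyap} is then at most $X-\alpha Z$. Hence
\begin{equation}\label{final}
\E'\le-\alpha\norm{u}_2^2-D\le-\nu\E .
\end{equation}
Since $\E(0)\le C(u_0,\tau)$, this proves \eqref{decay}.
\end{proof}

\section{Exponential stabilization: the system without delay}\label{sec4}

\subsection{Smoothing effect}
The next estimate needs no regularity or sign condition on $\lambda_0\in L^\infty$.

\begin{Proposition}\label{smooth}
Let $\lambda=0$ and $R>0$. There are $T=T(R)\in(0,1]$ and $C_R$ such that
\[
\norm{u(t)}_{H^N}\le C_R\,t^{-N}\norm{u_0}_2\qquad\text{whenever }\norm{u_0}_2\le R\text{ and }0<t\le T.
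\]
\end{Proposition}

\begin{proof}
Theorem \ref{wp} (i), the equation and \eqref{lip} give
\begin{equation}\label{apriori}
\norm{u}_{\Y_2}+\norm{u_t}_{L^2(0,2;H^{-N})}\le C_R\norm{u_0}_2 .
\end{equation}
For $0<h<1$, let $v(t)=(u(t+h)-u(t))/h$ and $w=t^Nv$. Then $w(0)=0$ and
\[
w_t+Aw=Nt^{N-1}v-\px G,\qquad G=\frac{t^N}h\big(f(u(t+h))-f(u(t))\big).
\]
By \eqref{holder}, $\norm{G}_{L^2_TL^2}\le2T^\mu\norm{u}_{\Y_2}^p\norm{w}_{C_TL^2}$. For small $T=T(R)\le T_*$ this term can be absorbed in \eqref{linest}, which leaves
\[
\norm{w}_{C_TL^2}\le C\norm{t^{N-1}v}_{L^2_TH^{-1}}\le C\norm{w}_{C_TL^2}^{1-1/N}\norm{v}_{L^2_TH^{-N}}^{1/N}.
\]
The second step uses $\norm{v}_{H^{-1}}\le\norm{v}_2^{1-1/N}\norm{v}_{H^{-N}}^{1/N}$. Thus $\norm{w}_{C_TL^2}\le C\norm{v}_{L^2_TH^{-N}}$. Since $v(t)$ is the mean of $u_t$ over $[t,t+h]$, \eqref{apriori} bounds this by $C_R\norm{u_0}_2$, uniformly in $h$. For almost every $t$, $v(t)\to u_t(t)$ in $H^{-N}$ as $h\to0$. Hence
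\begin{equation}\label{ut}
\norm{u_t(t)}_2\le C_R\,t^{-N}\norm{u_0}_2\qquad\text{for a.e. }t\in(0,T).
\end{equation}

For almost every $t$ we also have $u(t)\in H^1$, so that $Lu=-u_t-\lambda_0u-u^pu_x\in L^2$. The symbol of $L$ has modulus at least $|\xi|^N$. Therefore $u(t)\in H^N$ and, by \eqref{agmon} with $k=N$,
\[
\norm{u}_{H^N}\le C\big(\norm{u_t}_2+\norm{u}_2+\norm{u}_\infty^p\norm{u_x}_2\big)
\le C\big(\norm{u_t}_2+\norm{u}_2+\norm{u}_2^{p+1-\rho}\norm{u}_{H^N}^\rho\big),
\]
where $\rho=\frac{p+2}{2N}<1$. Young's inequality gives
\[
\norm{u}_{H^N}\le C\big(\norm{u_t}_2+\norm{u}_2+\norm{u}_2^{1+p/(1-\rho)}\big).
\]
With \eqref{apriori} and \eqref{ut}, this is the claim for almost every $t$. It extends to every $t\in(0,T]$ by continuity in $L^2$ and Fatou's lemma.
\end{proof}

\subsection{Stabilization in $H^s(\R)$}

\begin{proof}[Proof of Theorem \ref{stabHs}]
Now $D=0$, so the first inequality in \eqref{final} gives $\norm{u(t)}_2\le e^{-\alpha t}\norm{u_0}_2$. Let $\norm{u_0}_2\le R$ and $r=\min\{t,T(R)\}$. Proposition \ref{smooth}, started at time $t-r$, yields
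\[
\norm{u(t)}_{H^s}\le C_R\,r^{-N}\norm{u(t-r)}_2\le C_R\,e^\alpha\big(T(R)^{-N}+t^{-N}\big)e^{-\alpha t}\norm{u_0}_2 .\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{sec5}

\subsection{The case $m<j$}\label{counter}
We justify the last assertion of Remark \ref{compare}.

\begin{Proposition}
Assume \eqref{standing} and $m<j$.
\begin{enumerate}
\item[(i)] If $u_0\in C([-\tau,0];L^2)$ and $u_0(0)\notin H^{1/2}$, then \eqref{main} has no solution in $C_TL^2\cap L^2_TH^j$.
\item[(ii)] For every $c>0$ there are a delay, coefficients and a smooth datum such that \eqref{coef} holds with $\gamma=0$, $\beta_0=0$ and $c\norm{\beta}_1^{2j/(2j-1)}<\gamma_0$, but $\E(\tau)>C(u_0,\tau)$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(i) Let $u$ be such a solution. Then $u\in\Y_T$ by \eqref{agmon}, and $\px f(u)\in L^2_TH^{-1}$ by \eqref{holder}. Define $w$ by $\hat w=e^{-it\xi^N}\hat u$, which removes the dispersive term from the equation. Then $w\in L^2_TH^j$. Also $w_t\in L^2_TH^{1-j}$, because $j-2m\ge1-j$ and $-1\ge1-j$. A function with these two properties belongs to $C_TH^{1/2}$ \cite[Chapter 1, Theorem 3.1]{LM}. So $u_0(0)=w(0)\in H^{1/2}$.

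(ii) Take $\varphi,\chi\in C_c^\infty(\R)$ with $\norm{\varphi}_2=1$, $0\le\chi\le1$, and $\chi=1$ on the support of $\varphi$. Put $d=\norm{\px^m\varphi}_2^2$, $M=2d+4$, and
\[
\lambda_0=\gamma_0=n^{2m},\quad\lambda(x)=-Mn^{2m}\chi(nx),\quad\beta=2|\lambda|,\quad u_0(x,r)=\varphi_n(x):=n^{1/2}\varphi(nx).
\]
Then \eqref{coef} holds for all $\tau\le1$. Since $\norm{\beta}_1=O(n^{2m-1})$ and $(2m-1)\frac{2j}{2j-1}<2m$, we can fix $n$ so that $c\norm{\beta}_1^{2j/(2j-1)}<\gamma_0$.

For small $\tau$, the solution agrees on $[0,\tau]$ with the solution of \eqref{forced} with initial value $\varphi_n$ and source $Mn^{2m}\varphi_n$. The latter does not depend on $\tau$, and it is continuous in $H^N$ by Proposition \ref{persist}. By \eqref{energy} and the definition of $D$, as $\tau\to0$,
\[
\tfrac12\norm{u(\tau)}_2^2=\tfrac12+(M-d-1)n^{2m}\tau+o(\tau),\qquad D(\tau)=\tfrac12Mn^{2m}\tau+o(\tau).
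\]
Hence $\E(\tau)=\frac12+(M+1)n^{2m}\tau+o(\tau)$, whereas $C(u_0,\tau)\le\frac12+Mn^{2m}\tau$.
\end{proof}

Part (ii) concerns the estimate with the prefactor $C(u_0,\tau)$. We do not decide whether, for $m<j$, the hypotheses of \cite{CGK} imply exponential decay with a larger prefactor.

\subsection{Other nonlinearities}\label{realp}
In Sections \ref{sec2}--\ref{sec4}, the polynomial form of $f$ is used only in Subsection \ref{ssHs}. Elsewhere we need only $f\in C^1(\R)$, $f(0)=0$ and $|f'(r)|\le|r|^p$. So Theorems \ref{wp} (i), \ref{stab} and \ref{stabHs} hold with the same proofs for every real $p\in[1,2j)$, with $u^{p+1}$ read as $|u|^pu$ or as $|u|^{p+1}$.

\end{document}
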